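\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\n}[1]{\lVert #1\rVert}

\begin{document}
\title[Domain-uniform stabilizability of transport chains]{A short proof of the
gap criterion for domain-uniform stabilizability of transport chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Oppeneiger, Schaller and Worthmann showed that a chain of scalar transport
equations with a common constant velocity and a Dirichlet or Neumann control at
every node is exponentially stabilizable, uniformly in its length, exactly when
the gaps between the nodes are bounded. We give a short proof for both couplings.
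We extend the initial value upstream from each link, let the extension travel,
and read off the inputs. The Dirichlet case uses extension by zero, and the
Neumann case uses a reflection and a cutoff. For bounded gaps the state vanishes
after a time independent of the length of the chain, and no positive lower bound
on the gaps is needed.
\end{abstract}

\maketitle

\section{Introduction}

In many optimal control problems a localized perturbation has an essentially
local effect on the optimal solution. For locality in time this follows from
stabilizability and detectability~\cite{GSS}. Locality in space has been
established for nonlinear programs on graphs~\cite{SAZ} and for partial
differential equations~\cite{GSW,GOSW}. The hypothesis used in~\cite{GOSW} is that
stabilizability and detectability hold with constants independent of the size of
the spatial domain, and that paper characterizes it for transport equations with
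distributed control. A related condition on the gaps of the observation region
governs the observability of transport systems on the line~\cite{Simpore}.

Oppeneiger, Schaller and Worthmann~\cite[Theorems~2 and~4]{OSW} treated a chain of
scalar transport equations with a common constant velocity and a control at each
node. For Dirichlet and for Neumann coupling they proved that domain-uniform
stabilizability is equivalent to an upper bound on the distances between
consecutive nodes. Their proof passes through a state-space formulation with an
unbounded input operator and constructs a time-varying feedback. Most of the work
lies in the Neumann case. There the closed-loop solution and its derivative are
computed by variation of constants and estimated in two time regimes, with the
help of a trace inequality.

In this note we reprove both theorems by choosing the trajectory first and the
inputs afterwards. On each link the solution is a travelling wave. Since every
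link has its own input, the part of the wave that has not yet entered the link is
at our disposal. Stabilization thus reduces to extending a function from one
interval. No closed-loop equation has to be solved, and the proof needs neither a
trace inequality nor a positive lower bound on the gaps. It covers all initial
values in the state space with $L^2$ inputs. In the Neumann case it gives $H^1$
inputs for $H^2$ initial values, as required in~\cite{OSW}.

The ingredients are classical. Obtaining controls as traces of an extended
solution is the extension method of Russell~\cite{Russell} and
Littman~\cite{Littman}; see~\cite[Section~2.1]{Coron} for a single transport
equation. Reflection followed by a cutoff is the usual way to extend Sobolev
functions~\cite[Section~8.2]{Brezis}. For finite-time stabilization on a fixed
network see~\cite{PR}. From~\cite{OSW} we take the idea of the necessity proof and
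that of cancelling the incoming trace at each node. The mirrored derivative of the
initial value also appears there, in the first Neumann input. Our contribution is
the reduction to a single link, together with an extension whose bound does not
deteriorate on short links (Lemma~\ref{lem:ext}).

Section~\ref{sec:problem} fixes the setting and describes all solutions.
Sections~\ref{sec:dirichlet} and~\ref{sec:neumann} treat Dirichlet and Neumann
control, and Section~\ref{sec:example} gives an example.

\section{Problem Statement}\label{sec:problem}

Let $c>0$ and let $0=a_0<a_1<\cdots$ tend to infinity. We write
\[
  \Omega_c:=\{a_i:i\in\N_0\},\qquad
  L_0:=\sup_{i\in\N}\,(a_i-a_{i-1})\in(0,\infty].
\]
The additional assumption $\inf_i(a_i-a_{i-1})>0$ of~\cite{OSW} will not be used.
For $L>0$ let $N_L$ be the least index with $a_{N_L}\ge L$. The \emph{links} of the
chain on $(0,L)$ are the intervals
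\[
  J_i:=(a_{i-1},b_i),\qquad b_i:=\min\{a_i,L\},\qquad i=1,\dots,N_L.
\]
Let $m=0$ for Dirichlet coupling and $m=1$ for Neumann coupling. The state space
$X_L$ consists of the functions $f$ on $(0,L)$ whose restrictions $f_i:=f|_{J_i}$
lie in $H^m(J_i)$, where $H^0=L^2$. Its norm is given by
$\n{f}_{X_L}^2:=\sum_i\n{f_i}_{H^m(J_i)}^2$. For an initial value $f\in X_L$ and an
input $u\in L^2(\R_{\ge0},\R^{N_L})$, the chain is
\begin{subequations}\label{eq:chain}
\begin{align}
  \partial_t x_i&=-c\,\partial_\omega x_i\quad\text{on }J_i\times(0,\infty),
  \qquad x_i(\cdot,0)=f_i,\label{eq:pde}\\
  \partial_\omega^m x_i(a_{i-1},t)&=\partial_\omega^m x_{i-1}(a_{i-1},t)+u_i(t)
  \quad\text{for a.e. }t>0,\label{eq:coupling}
\end{align}
\end{subequations}
where $i=1,\dots,N_L$ and $x_0:=0$. Solutions are mild: $x\in C(\R_{\ge0},X_L)$ and
\eqref{eq:pde} holds after integration in time. Boundary values are taken along
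characteristics.

\medskip
\noindent\textbf{Solution formula}.
In the variables $(\omega-ct,t)$, equation~\eqref{eq:pde} says that $x_i$ does not
depend on $t$. Hence its solutions are the travelling waves
\begin{equation}\label{eq:wave}
  x_i(\omega,t)=F_i(\omega-ct),\qquad F_i=f_i\ \text{ on }J_i,
\end{equation}
where the \emph{profile} $F_i$ is defined on $(-\infty,b_i)$ and is of class $H^m$ on
every bounded subinterval. Every such profile gives a solution of~\eqref{eq:pde},
because translation is continuous in $L^2$. With $F_0:=0$, the
coupling~\eqref{eq:coupling} becomes
\begin{equation}\label{eq:input}
  u_i(t)=F_i^{(m)}(a_{i-1}-ct)-F_{i-1}^{(m)}(a_{i-1}-ct).
\end{equation}
Given $f$ and $u$, this determines $F_1,F_2,\dots$ one after another; for $m=1$ the
constant of integration is fixed by the continuity of $F_i$ at $a_{i-1}$.
So~\eqref{eq:chain} has exactly one solution.

We use~\eqref{eq:input} in the opposite direction. \emph{Choose any extensions
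$F_i\in H^m(-\infty,b_i)$ of the $f_i$. Then \eqref{eq:input} defines an $L^2$ input
whose solution is~\eqref{eq:wave}.}

\begin{definition}[{\cite[Definition~1]{OSW}, with $\gamma=0$}]\label{def:stab}
The chain is \emph{domain-uniformly stabilizable} if there are $M,k>0$ with the
following property. For every $L>0$ and every $f\in X_L$, some input
$u\in L^2(\R_{\ge0},\R^{N_L})$ achieves
\begin{equation}\label{eq:stab}
  \n{x(\cdot,t)}_{X_L}\le Me^{-kt}\n{f}_{X_L}\qquad\text{for all }t\ge0.
\end{equation}
\end{definition}

\section{Dirichlet boundary control}\label{sec:dirichlet}

Here the extension by zero suffices. The parts of the proof that do not depend on
the coupling are written for both values of $m$.

\medskip
\noindent\textbf{Characterization of domain-uniform stabilizability}.

\begin{thm}[{\cite[Theorem~2]{OSW}}]\label{thm:D}
For $m=0$ the following are equivalent.
\begin{itemize}
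  \item[(i)] The chain~\eqref{eq:chain} is domain-uniformly stabilizable.
  \item[(ii)] $L_0<\infty$.
  \item[(iii)] The intervals $I\subset\R_{\ge0}$ with $I\cap\Omega_c=\emptyset$ have
  uniformly bounded length.
\end{itemize}
The equivalence also holds if \textup{(i)} is required only for $f\in H^1(0,L)$.
\end{thm}

\begin{proof}
\textbf{(ii) $\Leftrightarrow$ (iii):} The intervals in (iii) are exactly the
subintervals of the gaps $(a_{i-1},a_i)$.

\textbf{(i) $\Rightarrow$ (ii), for $m\in\{0,1\}$:} Fix $i$, $L\ge a_i$ and
$0<t<(a_i-a_{i-1})/c$. Take a smooth $f\ne0$ with compact support in
$(a_{i-1},a_i-ct)$. Whatever the input, \eqref{eq:wave} gives
$x_i(\omega,t)=f(\omega-ct)$ on $(a_{i-1}+ct,a_i)$. Therefore
$\n{x(\cdot,t)}_{X_L}\ge\n{f}_{X_L}$, and~\eqref{eq:stab} forces $e^{kt}\le M$. Taking
the supremum over $t$ and $i$, we obtain
\begin{equation}\label{eq:necessary}
  L_0\le\frac{c}{k}\ln M.
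\end{equation}
Only smooth initial values were used.

\textbf{(ii) $\Rightarrow$ (i):} Let $F_i$ be the extension of $f_i$ by zero, and
define $u$ by~\eqref{eq:input}. By~\eqref{eq:wave} we have
$\n{x(\cdot,t)}_{X_L}\le\n{f}_{X_L}$ for all $t$, and $x(\cdot,t)=0$ for $t\ge L_0/c$.
Thus~\eqref{eq:stab} holds for every $k>0$ with $M=e^{kL_0/c}$.
\end{proof}

\begin{remark}
The input just constructed is the static feedback $u_i(t)=-x_{i-1}(a_{i-1},t)$.
By~\eqref{eq:necessary}, its constant $M=e^{kL_0/c}$ is the smallest possible for
each rate $k$.
\end{remark}

\section{Neumann boundary control}\label{sec:neumann}

For $m=1$ the extension by zero is in general not in $H^1$. Its replacement has to
preserve $H^2$ regularity, so that the inputs lie in $H^1$. It also has to obey a
bound that is uniform on short intervals, since the last link can be arbitrarily
short. Reflecting the derivative achieves both.

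\medskip
\noindent\textbf{Extension from one link}.

\begin{lemma}\label{lem:ext}
Let $L_0<\infty$ and $\varepsilon>0$. There is $C=C(L_0,\varepsilon)$ such that, for
every interval $J=(a,b)$ of length at most $L_0$, every $f\in H^1(J)$ has an
extension $F\in H^1(-\infty,b)$ that vanishes on $(-\infty,a-\varepsilon]$ and satisfies
\begin{equation}\label{eq:window}
  \n{F(\cdot-s)}_{H^1(J)}\le C\n{f}_{H^1(J)}\qquad\text{for all }s\ge0.
\end{equation}
If $f\in H^2(J)$, then $F\in H^2(-\infty,b)$.
\end{lemma}

\begin{proof}
Write $\n{\cdot}$ for the norm of $L^2(J)$. Extend $f'$ to a function $g$ on $\R$ that
is even about $a$ and has period $2(b-a)$. Let $G$ be the primitive of $g$ that
equals $f$ on $J$. Every translate of $J$ lies within one period, and
$G(\cdot-s)=f-\int_0^s g(\cdot-r)\,\mathrm{d}r$ on $J$. Hence, for $s\ge0$,
\begin{equation}\label{eq:gG}
  \n{g(\cdot-s)}\le\sqrt2\,\n{f'},\qquad
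  \n{G(\cdot-s)}\le\n{f}+\sqrt2\,s\,\n{f'}.
\end{equation}
Fix a smooth $\chi\colon\R\to[0,1]$ with $\chi=0$ on $(-\infty,-\varepsilon]$ and
$\chi=1$ on $[0,\infty)$, and set
\[
  F(\omega):=\chi(\omega-a)\,G(\omega),\qquad\omega<b.
\]
For $s\ge L_0+\varepsilon$ the left side of~\eqref{eq:window} is zero. For smaller $s$,
the product rule and~\eqref{eq:gG} give
\[
  \n{F(\cdot-s)}_{H^1(J)}
  \le(1+\n{\chi'}_\infty)\n{G(\cdot-s)}+\n{g(\cdot-s)}
  \le C\n{f}_{H^1(J)}
\]
with $C:=(1+\n{\chi'}_\infty)\bigl(1+\sqrt2\,(L_0+\varepsilon)\bigr)+\sqrt2$. If
$f\in H^2(J)$, then $g$ is piecewise $H^1$ and continuous at the reflection points.
So $g\in H^1_{\mathrm{loc}}(\R)$ and $F\in H^2(-\infty,b)$.
\end{proof}

\noindent\textbf{Characterization of domain-uniform stabilizability}.

\begin{thm}[{\cite[Theorem~4]{OSW}}]\label{thm:N}
For $m=1$, statements \textup{(i)--(iii)} of Theorem~\ref{thm:D} are again equivalent.
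The equivalence also holds if \textup{(i)} is required only for $f\in H^2(0,L)$,
whether or not the inputs are restricted to $H^1(\R_{\ge0},\R^{N_L})$.
\end{thm}

\begin{proof}
The implications (i) $\Rightarrow$ (ii) $\Leftrightarrow$ (iii) were shown in the
proof of Theorem~\ref{thm:D}, using smooth initial values and arbitrary inputs.

\textbf{(ii) $\Rightarrow$ (i):} Fix $\varepsilon>0$ and put $T:=(L_0+\varepsilon)/c$.
Let $F_i$ be the extension of $f_i$ from Lemma~\ref{lem:ext}, and define $u$
by~\eqref{eq:input}. Then $u\in L^2$. If all $f_i$ lie in $H^2(J_i)$, then all $F_i'$ lie
in $H^1(-\infty,b_i)$, and so $u\in H^1$. Squaring~\eqref{eq:window} with $s=ct$ and
summing over the links gives $\n{x(\cdot,t)}_{X_L}\le C\n{f}_{X_L}$ for all $t$.
Since $F_i$ vanishes to the left of $a_{i-1}-\varepsilon$, we have $x(\cdot,t)=0$ for
$t\ge T$. Thus~\eqref{eq:stab} holds for every $k>0$ with $M=Ce^{kT}$.
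\end{proof}

\begin{remark}
The input above is an open-loop control, which is all that
Definition~\ref{def:stab} asks for, whereas \cite{OSW} works with a feedback. If
$L_0<\infty$ and $L^2$ inputs are admitted, one may also use
\[
  u_i(t)=x_i(a_{i-1},t)-\partial_\omega x_{i-1}(a_{i-1},t),
\]
which is the feedback of~\cite{OSW} without its start-up ramp. Indeed,
\eqref{eq:input} then reads $F_i'=F_i$ on $(-\infty,a_{i-1})$, so
$F_i(\omega)=f_i(a_{i-1})e^{\omega-a_{i-1}}$ there. Taking $L^2(J_i)$ norms in
$|f_i(a_{i-1})|\le|f_i(\omega)|+|J_i|^{1/2}\n{f_i'}_{L^2(J_i)}$ gives
$|J_i|\,|f_i(a_{i-1})|^2\le(1+L_0^2)\n{f_i}_{H^1(J_i)}^2$. Splitting $J_i-ct$ at
$a_{i-1}$, we find
\begin{align*}
  \n{x_i(\cdot,t)}_{H^1(J_i)}^2
  &\le\mathbf{1}_{\{ct<L_0\}}\n{f_i}_{H^1(J_i)}^2
   +2|J_i|\,|f_i(a_{i-1})|^2e^{2(L_0-ct)}\\
  &\le(3+2L_0^2)\,e^{2(L_0-ct)}\n{f_i}_{H^1(J_i)}^2 .
\end{align*}
Summation yields~\eqref{eq:stab} with $k=c$. This input need not lie in $H^1$, even
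for smooth $f$.
\end{remark}

\section{Example}\label{sec:example}

Take $a_i=i$ and $c=2$, the equidistant configuration simulated in~\cite{OSW}, so
that $L_0=1$. Under Dirichlet control every initial value is brought to zero at
time $1/2$, for every $L$. Under Neumann coupling the state $f\equiv1$ is an
equilibrium of the uncontrolled chain. For this state and $\varepsilon=1$, our
construction gives $G\equiv1$ on every link, and
\begin{gather*}
  x_i(\omega,t)=\chi(\omega-a_{i-1}-2t),\\
  u_1(t)=\chi'(-2t),\qquad u_i(t)=\chi'(-2t)-\chi'(1-2t)\quad(i\ge2).
\end{gather*}
The term $\chi'(-2t)$ lowers the inflow of the link to zero, and the term
$-\chi'(1-2t)$ cancels the front arriving from the previous link. The state
vanishes for $t\ge1$, again for every $L$.

\section{Conclusions}

For a chain with constant velocity and an input at every node, domain-uniform
stabilization is an extension problem on a single link. This gives the gap
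criterion of~\cite{OSW} for both couplings. When $L_0<\infty$, it also shows that
the state can be brought to zero in time $L_0/c$ with Dirichlet control, and in any
longer time with Neumann control, with a bound on the state that is independent
of~$L$.

\end{document}
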